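# Lemniscates but Not Ellipses: Semialgebraic Optimal Reproduction Alphabets for Squared Euclidean Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in lossy compression and mixture estimation is what the support of an optimal reproduction can look like. Banerjee et al. (2004) stated that, for a bounded source in $\mathbb R^m$, this support is finite unless the Shannon-Bregman lower bound is tight. Known spherical examples show that finiteness can fail for $m\ge2$. In this paper, we determine exactly which compact semialgebraic supports occur for squared Euclidean distortion, at any slope $0<\beta<\infty$. Such a set is the optimal support of a bounded source if and only if its stereographic image lies in an algebraic set that misses the pole. Thus lemniscates and tori of revolution occur, while an arc of a non-circular ellipse never does. Further, for each compact semialgebraic support we prove a lower bound on the Gaussian tail of the source, and construct sources that come arbitrarily close to it. For an ellipse, the infimum of the tail variance is the squared eccentricity divided by $2\beta$.

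## 1. Introduction

Numerical methods for rate distortion and for maximum likelihood mixture estimation usually work with finitely many reproduction points. For a bounded scalar source and squared error, nothing is lost by doing so (Fix, 1978; Rose, 1994). Banerjee et al. (2004, Theorem 2) stated an extension to Bregman divergences on $\mathbb R^m$: an accumulation point in the optimal support forces the rate distortion function to equal their Shannon-Bregman lower bound. In two or more dimensions this cannot hold as stated, because a rotationally symmetric source can have a whole sphere as its optimal support (Dytso & Cardone, 2024; Polyanskiy & Sellke, 2025).

These examples leave open how much of the statement can be saved. Infinite supports might require symmetry, or boundedness might allow every set of lower dimension. We show that neither is the case. For squared Euclidean distortion, we characterize the compact semialgebraic sets that are optimal supports of bounded sources (Theorem 1). These sets approximate every closed smooth hypersurface, yet exclude all non-circular ellipses. We then find, for every compact semialgebraic set, the infimum of the tail variance over all sources having that optimal support (Theorem 2). The lower bounds apply to arbitrary sources, and the matching examples have smooth densities.

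We first define the quantities involved. A set is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. We call a real polynomial *cyclidic* if it has the form

$$p(y)=|y|^{2n}+\sum_{j=1}^{n}a_j(y)\,|y|^{2(n-j)},\qquad n\ge1,\quad \deg a_j\le j. \tag{1.1}$$

A nonempty set $S\subset\mathbb R^m$ is *cyclidic* if some cyclidic polynomial vanishes on it. Equivalently, the image of $S$ under $y\mapsto(2y,|y|^2-1)/(|y|^2+1)$ lies in an algebraic set that misses the pole $(0,1)$. To see the equivalence, regard (1.1) as a polynomial of total degree $n$ in $(y,t)$ with $t=|y|^2$, and apply the projective change of coordinates $[1:y:t]\mapsto[t+1:2y:t-1]$.

For $\zeta,\xi\in\mathbb C^m$, we write $\zeta\cdot\xi=\sum_j\zeta_j\xi_j$ and $|\zeta|^2=\sum_j|\zeta_j|^2$. Let $\mathcal I(S)$ be the ideal of real polynomials vanishing on $S$, and let $V(S)\subset\mathbb C^m$ be their common zero set. Let $C(S)\subset\mathbb C^m$ be the common zero set of their *leading forms*, i.e., their homogeneous parts of top degree. The *eccentricity* $\operatorname{ecc}(S)\in[0,1]$ is defined by

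$$\operatorname{ecc}(S)^2=\frac{2\delta}{1+\delta},\qquad \delta=\max\{|\xi\cdot\xi|:\ \xi\in C(S),\ |\xi|\le1\}. \tag{1.2}$$

Finally, the *tail variance* of a source $Z\sim\mu$ is

$$\tau(\mu)=\inf\{s>0:\ E\,e^{|Z|^2/(2s)}<\infty\}\in[0,\infty].$$

It is $0$ for a bounded source and $\sigma^2$ for the Gaussian $N(0,\sigma^2I)$.

## 2. Rate Distortion with a Prescribed Reproduction Alphabet

All sources are assumed to have a finite second moment, and the reproduction $\hat Z$ may take any value in $\mathbb R^m$. The rate distortion function $R(D)$ is the infimum of $I(Z;\hat Z)$ subject to $E|Z-\hat Z|^2\le D$. For $0<\beta<\infty$, we call $q$ a *$\beta$-optimal law* if it is the law of $\hat Z$ under a minimizer of

$$I(Z;\hat Z)+\beta\,E|Z-\hat Z|^2. \tag{2.3}$$

A minimizer of (2.3) attains $R(D)$ at its own distortion $D$. Conversely, by convexity of $R$, a pair attaining $R(D)>0$ at some $D>0$ minimizes (2.3) for some $\beta>0$. For this distortion, the Shannon-Bregman bound is the usual Shannon bound

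$$R_L(D)=H(Z)-\tfrac m2\log(2\pi eD/m),$$

where $H$ is differential entropy. Our main results are the following.

**Theorem 1** *Let $0<\beta<\infty$, and let $S\subset\mathbb R^m$ be nonempty and compact.*

*(a) If $S$ is semialgebraic and is contained in the support of a $\beta$-optimal law of a bounded source, then $S$ is cyclidic.*

*(b) If $S$ is cyclidic, then every probability measure $q$ on $S$ is the unique $\beta$-optimal law of some source with a compactly supported $C^\infty$ density. At the corresponding distortion, $R(D)>R_L(D)$.*

**Theorem 2** *Let $0<\beta<\infty$, and let $S\subset\mathbb R^m$ be nonempty, compact and semialgebraic.*

*(a) If $S$ is contained in the support of a $\beta$-optimal law of a source $\mu$, then*

$$\tau(\mu)\ \ge\ \frac{\operatorname{ecc}(S)^2}{2\beta}.$$

*(b) For every $s>\operatorname{ecc}(S)^2/(2\beta)$, every probability measure $q$ on $S$ is the unique $\beta$-optimal law of some source $\mu$ with a $C^\infty$ density and $\tau(\mu)\le s$. If $\operatorname{ecc}(S)<1$, the source can be chosen so that $R(D)>R_L(D)$ at the corresponding distortion.*

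Parts (a) are proved in Section 3 and parts (b) in Section 4. Dilations preserve both the cyclidic property and the eccentricity, so the proofs take $\beta=1/2$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$, and let $f_q=q*\gamma$. We use the classical optimality condition.

**Lemma 1 (Csiszár, 1974; Lindsay, 1983)** *The $\frac12$-optimal laws of $\mu$ are the maximizers of $\int\log f_q\,d\mu$. They are characterized by*

$$c_q(y):=\int\frac{\gamma(z-y)}{f_q(z)}\,\mu(dz)\le1\qquad\text{for all }y\in\mathbb R^m. \tag{2.4}$$

*For such a law, $c_q=1$ holds $q$-almost everywhere, and the optimal channel is $W^q_z(dy)=\gamma(z-y)q(dy)/f_q(z)$. If $\mu$ has a density that is positive on a ball, there is at most one optimal law.*

**Proof:** For a channel $W$ with output law $q_W$, and any law $q$, the chain rule gives

$$I(Z;\hat Z)+\tfrac12E|Z-\hat Z|^2+\mathrm{KL}(q_W\|q)=-\int\log f_q\,d\mu-\tfrac m2\log2\pi+\int \mathrm{KL}(W_z\|W^q_z)\,d\mu .$$

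Minimizing over $(W,q)$ in the two possible orders proves the first claim and identifies the channel.

The derivative of the log-likelihood at $q$ toward a point mass at $y$ is $c_q(y)-1$, by monotone convergence. Hence (2.4) is necessary. Since $\int c_q\,dq=1$, it forces $c_q=1$ $q$-almost everywhere. Conversely, (2.4) and $\log x\le x-1$ give

$$\int\log(f_{q'}/f_q)\,d\mu\le\int c_q\,dq'-1\le0$$

for every $q'$. Equality requires $f_{q'}=f_q$ $\mu$-almost everywhere. If the two functions agree on a ball, they agree everywhere by analyticity, and then $q'=q$. ∎

### 2.1. Examples

Points and spheres are cyclidic, as are finite unions of cyclidic sets. So is every lemniscate $\prod_{j=1}^n|y-b_j|^2=c$, with arbitrary foci $b_j$. So is every torus of revolution $(|y|^2+a^2-b^2)^2=4a^2(y_1^2+y_2^2)$ in $\mathbb R^3$. All of these are optimal supports of bounded sources.

Now let $S$ be a compact arc of an irreducible plane curve $p=0$. Then $p$ generates $\mathcal I(S)$, so $C(S)$ is the zero set of its leading form.

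- For an ellipse with semi-axes $a\ge b$, the cone $C(S)$ consists of the multiples of $(a,\pm ib)$. Thus $\operatorname{ecc}(S)^2=1-b^2/a^2$, the square of the usual eccentricity. By Theorem 2, no bounded source has such an arc in an optimal support unless $a=b$.
- For $y_1^4+y_2^4=1$, we get $\operatorname{ecc}(S)^2=2(\sqrt2-1)$.
- For a segment, or an arc of a parabola or hyperbola, $C(S)$ contains a nonzero real vector, so $\operatorname{ecc}(S)=1$.

In spite of these exclusions, the sets that do occur can have nearly any shape.

**Corollary 1** *Let $M\subset\mathbb R^m$ be a smooth hypersurface bounding a compact region, and let $0<\beta<\infty$. There are algebraic hypersurfaces, isotopic to $M$ and arbitrarily $C^1$-close to it, each of which is the support of the unique $\beta$-optimal law of a bounded source.*

**Proof:** We use polynomial approximation in the manner of Seifert (1936). Write $M=\{f=0\}$, where $f$ is smooth, $0$ is a regular value, and $f=1$ for $|y|\ge a$. Let $f_1$ be a polynomial that is $C^1$-close to $f$ on $|y|\le3a$, and put $p=f_1+(|y|/2a)^{2n}$. For large $n$, $p$ is a constant multiple of a cyclidic polynomial, is positive on $|y|\ge a$, and is $C^1$-close to $f$ on $|y|\le a$. Its zero set is therefore a small perturbation of $M$, and Theorem 1(b) applies to it. ∎

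## 3. Lower Bounds on the Tails of the Source

Suppose that $\tau(\mu)<\infty$, since otherwise there is nothing to prove. Let $q$ be an optimal law, and define

$$w(dz)=\frac{\gamma(z)}{f_q(z)}\,\mu(dz),\qquad F(\zeta)=\int e^{\zeta\cdot z}\,w(dz).$$

Restricting $q$ to a ball of positive mass shows that $f_q(z)/\gamma(z)\ge ce^{-b|z|}$ for some $b,c>0$. Hence $\int e^{|z|^2/(2s)}\,dw<\infty$ for every $s>\tau(\mu)$, and $F$ is entire. From $x\cdot z\le s|x|^2/2+|z|^2/(2s)$ we obtain

$$|F(\zeta)|\le C_s\,e^{s|\operatorname{Re}\zeta|^2/2}\qquad\text{for every }s>\tau(\mu). \tag{3.5}$$

Also $c_q(y)=e^{-|y|^2/2}F(y)$, so Lemma 1 and continuity give

$$F(y)=e^{y\cdot y/2}\qquad\text{on the support of }q. \tag{3.6}$$

The obstruction comes from continuing (3.6) to complex points. For an ellipse, the right side at $(a\cosh t,\,ib\sinh t)$ grows like $\exp((a^2-b^2)\cosh^2t/2)$. For a bounded source, the left side is at most $\exp(O(\cosh t))$. The following lemma, assembled from standard facts, makes this argument general.

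**Lemma 2** *Let $S\subset\mathbb R^k$ be nonempty and semialgebraic.*

*(i) An entire function that vanishes on $S$ vanishes on $V(S)$.*

*(ii) For every $\xi\in C(S)$ there are points $\zeta_j\in V(S)$ and positive real numbers $\epsilon_j\to0$ with $\epsilon_j\zeta_j\to\xi$.*

**Proof:** (i) The set $S$ is a finite union of connected real analytic semialgebraic manifolds $M$, and $\dim_{\mathbb C}V(M)=\dim M$ for each of them (Bochnak et al., 1998, Sections 2.8 and 2.9). Since $V(S)$ is the union of the $V(M)$, it suffices to treat one $M$.

By the identity theorem on $M$, the ideal of complex polynomials vanishing on $M$ is prime. So $V(M)$ is irreducible, and its regular points form a connected dense subset (Mumford, 1976). The singular points form a proper subvariety, so $M$ contains a regular point. Near that point, a real analytic parametrization of $M$ extends to a holomorphic immersion into $V(M)$. Its image is open in $V(M)$ because the dimensions agree. The given function vanishes on this image, and hence on all of $V(M)$.

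(ii) The case $\xi=0$ is trivial. For $\xi\neq0$, the point $[0:\xi]$ lies in the projective closure of $V(S)$ (Cox et al., 2015, Chapter 8). It therefore lies on an irreducible algebraic curve in that closure which is not contained in the hyperplane at infinity. Parametrize a branch of the curve as $t\mapsto[x_0(t):x(t)]$, with $x_0,x$ holomorphic, $x_0(0)=0$, $x(0)=\xi$ and $x_0\not\equiv0$. By the open mapping theorem, there are $t_j\to0$ for which $\epsilon_j=x_0(t_j)$ is real and positive. Take $\zeta_j=x(t_j)/\epsilon_j$. ∎

**Proof of Theorem 2(a):** By Lemma 2(i), $F(\zeta)=e^{\zeta\cdot\zeta/2}$ on $V(S)$. For $s>\tau(\mu)$, (3.5) then yields

$$\operatorname{Re}(\zeta\cdot\zeta)\le s|\operatorname{Re}\zeta|^2+2\log C_s,\qquad\zeta\in V(S).$$

Apply this to the points of Lemma 2(ii), multiply by $\epsilon_j^2$, and pass to the limit. We get $\operatorname{Re}(\xi\cdot\xi)\le s|\operatorname{Re}\xi|^2$ for all $\xi\in C(S)$.

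We may assume $\delta>0$ in (1.2). As $C(S)$ is a complex cone, it contains a unit vector $\xi$ with $\xi\cdot\xi=\delta$. This vector has $|\operatorname{Re}\xi|^2=(1+\delta)/2$, so $s\ge2\delta/(1+\delta)$. Let $s\downarrow\tau(\mu)$. ∎

**Proof of Theorem 1(a):** Let $\mu$ be supported in $|z|\le A$, so that $|F(\zeta)|\le F(0)e^{A|\zeta|}$. Consider the semialgebraic set $S'=\{(y,|y|^2):y\in S\}\subset\mathbb R^{m+1}$. By (3.6), the entire function $F(\zeta)-e^{t/2}$ vanishes on $S'$, and hence on $V(S')$. Thus

$$\tfrac12\operatorname{Re}t\le\log F(0)+A|\zeta|,\qquad(\zeta,t)\in V(S'). \tag{3.7}$$

If $(0,1)$ belonged to $C(S')$, Lemma 2(ii) would give points of $V(S')$ with $\epsilon_j\zeta_j\to0$ and $\epsilon_jt_j\to1$. Multiplying (3.7) by $\epsilon_j$ would then give $1/2\le0$ in the limit.

So some $Q\in\mathcal I(S')$, of total degree $n\ge1$, has a nonzero coefficient of $t^n$. After division by that coefficient, $Q(y,|y|^2)$ has the form (1.1), and it vanishes on $S$. ∎

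## 4. Sources that Match the Lower Bounds

We look for a source with density $\rho f_q$, where $\rho\ge0$ is a rapidly decaying weight. For such a source $c_q=\rho*\gamma$. So we need $\rho*\gamma\le1$, with equality on $S$.

Let $p$ be a real polynomial vanishing on $S$, and put $P=p^2$. Suppose that $h\ge0$ is smooth, and that its derivatives of order at most $\deg P$ are $O(\gamma)$. Integration by parts shows that

$$\rho=1-\frac{P(-\partial)h}{\gamma}\quad\Longrightarrow\quad(\rho*\gamma)(y)=1-p(y)^2e^{-|y|^2/2}\int e^{y\cdot z}h(z)\,dz. \tag{4.8}$$

The optimality condition is then automatic. It remains to choose $h$ so that $\rho$ is nonnegative and small far from the origin. We first solve $P(-\partial)g=\gamma$ far from the origin, exactly or with a very small error, and then cut the solution off.

### 4.1. Solution Far from the Origin

Write $r=|z|$ and $\omega=z/r$. For $u\in\mathbb R^m$, define

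$$\ell(u)=\tfrac12+\sqrt{\tfrac14+|u|^2},\qquad\zeta(z,u)=\ell(u)\,z+iru.$$

Then $\ell(\ell-1)=|u|^2$ and $\max(1,|u|)\le\ell\le1+|u|$. Direct calculation gives

$$\operatorname{Re}(\zeta\cdot\zeta)=\ell r^2,\qquad|\zeta|^2=\ell(2\ell-1)r^2, \tag{4.9}$$

$$\tfrac12\zeta\cdot\zeta-\zeta\cdot z=r^2\left(-\tfrac12\ell+i(\ell-1)\,\omega\cdot u\right). \tag{4.10}$$

For $L\in(1,\infty]$, let $U_L=\{u:\ell(u)\le L\}$. This is a closed ball if $L<\infty$, and all of $\mathbb R^m$ if $L=\infty$. We call a real polynomial $p$ of degree $d\ge1$ *$L$-admissible* if there are $c>0$ and $r_0\ge1$ such that

$$|p(\zeta(z,u))|\ge c\,r^d\qquad\text{for all }r\ge r_0,\ u\in U_L. \tag{4.11}$$

Let $N=2d$, and let $P_N$ be the leading form of $P=p^2$. Taking $u=0$ and $r\to\infty$ in (4.11) shows that $P_N(\omega)\ge c^2$ on the unit sphere.

**Lemma 3** *If $p$ is $L$-admissible, there is a real $C^\infty$ function $g$ on $\{r>r_0\}$ with the following properties.*

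*(i) If $L=\infty$, then $P(-\partial)g=\gamma$. If $L<\infty$, then $P(-\partial)g=\gamma+O(r^Ce^{-Lr^2/2})$ for some $C$.*

*(ii) For each multi-index $\alpha$, as $r\to\infty$ and uniformly in $\omega$,*

$$(-\partial)^\alpha g(z)=\gamma(z)\,r^{|\alpha|-N}\left(\frac{\omega^\alpha}{P_N(\omega)}+o(1)\right).$$

**Proof:** The Jacobian of $u\mapsto\zeta(z,u)$ is $J=(ir)^m(1-i\omega\cdot\nabla\ell)$, and $|\nabla\ell|\le1$. For $f$ equal to a polynomial divided by $P$, set

$$Tf(z)=(2\pi i)^{-m}\int_{U_L}f(\zeta)\,e^{\zeta\cdot\zeta/2-\zeta\cdot z}\,J\,du,\qquad\zeta=\zeta(z,u).$$

By (4.10), the exponential has modulus $e^{-\ell r^2/2}$. By (4.11), the other factors, and those produced by differentiation, grow at most polynomially in $r$ and $|u|$. Hence $Tf$ is smooth and may be differentiated under the integral sign. Put $g=T(1/P)$. The substitution $u\mapsto-u$ shows that $g$ is real.

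*Derivatives.* If $\Phi$ is holomorphic and $\zeta$ depends smoothly on $u$ and a real parameter $s$, then

$$\partial_s\big(\Phi(\zeta)J\big)=\sum_{k=1}^m\partial_{u_k}\big(\Phi(\zeta)J_k\big), \tag{4.12}$$

where $J_k$ is the determinant $J$ with its $k$th column replaced by $\partial_s\zeta$. This identity says that the form $\Phi\,d\zeta_1\wedge\dots\wedge d\zeta_m$ is closed.

Apply (4.12) with $s=z_j$ to the dependence of the integrand on $z$ through $\zeta$ and $J$. The divergence theorem gives

$$-\partial_jTf=T(\zeta_jf)+\text{an integral over }\partial U_L.$$

For $L=\infty$ the boundary term is absent, because the integrand decays exponentially in $u$. For $L<\infty$ it is an integral over a fixed sphere on which $\ell=L$. So it is $O(r^Ce^{-Lr^2/2})$, and so is each of its derivatives, with a suitable $C$. By induction,

$$(-\partial)^\alpha g=T(\zeta^\alpha/P)+O(r^Ce^{-Lr^2/2}), \tag{4.13}$$

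with no error term when $L=\infty$.

*Part (i).* By (4.13), $P(-\partial)g$ equals $T1$ up to the same error. First let $L=\infty$. Deform the contour through $\nu z+iru$, where $\nu=1+s(\ell-1)$ and $0\le s\le1$. The real part of the exponent is $r^2(\nu^2/2-\nu-|u|^2/2)$. It increases with $\nu\ge1$, so it is at most $-\ell r^2/2$. By (4.12), the integral does not depend on $s$. At $s=0$ it equals

$$(r/2\pi)^m e^{-r^2/2}\int e^{-r^2|u|^2/2}\,du=\gamma(z).$$

For $L<\infty$, the omitted region $\ell>L$ contributes $O(r^me^{-Lr^2/2})$. This proves (i).

*Part (ii).* Substitute $u=v/r$ and use $r^2(\ell-1)=|v|^2/\ell$. This gives

$$\frac{T(\zeta^\alpha/P)}{\gamma(z)\,r^{|\alpha|-N}}=(2\pi)^{-m/2}\int_{rU_L}\frac{(\zeta/r)^\alpha}{r^{-N}P(\zeta)}\exp\left\{-\frac{|v|^2}{\ell}\Big(\frac12-\frac{i\,\omega\cdot v}{r}\Big)\right\}(1-i\omega\cdot\nabla\ell)\,dv,$$

with $\ell$ and $\nabla\ell$ evaluated at $v/r$. For fixed $v$, the integrand tends to $\omega^\alpha P_N(\omega)^{-1}e^{-|v|^2/2}$, uniformly in $\omega$. By (4.11), it is bounded by a constant times $(1+|v|)^{|\alpha|}\exp(-|v|^2/(2+2|v|))$. Since $L>1$, the sets $rU_L$ exhaust $\mathbb R^m$, and the error in (4.13) is $o(\gamma r^{-N})$. Dominated convergence proves (ii). ∎

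### 4.2. A Nonnegative Weight

**Lemma 4** *Let $p$ be $L$-admissible, and let $1<\lambda<L$. There is a bounded $C^\infty$ function $\rho\ge0$, equal to $1$ on a ball, such that $\rho*\gamma\le1$ with equality exactly on $\{p=0\}$. If $L=\infty$, then $\rho$ has compact support. If $L<\infty$, then $\rho(z)\le\exp(-(\lambda-1)r^2/2+O(r))$ as $r\to\infty$.*

**Proof:** Choose a smooth $k:\mathbb R\to[0,1]$ with $k=1$ on $(-\infty,0]$, as follows.

- If $L=\infty$, let $k$ be positive on $(-\infty,1)$, equal to $e^{-1/(1-x)}$ just to the left of $1$, and zero on $[1,\infty)$.
- If $L<\infty$, let $k$ be positive everywhere and equal to $e^{-(\lambda-1)x^2/2}$ for large $x$.

In both cases there is an $x_0>0$ such that $k>0$ on $[0,x_0]$, and $(-1)^jk^{(j)}\ge0$ on $[x_0,\infty)$ for $0\le j\le N$. Indeed, where the explicit formulas apply, $(-1)^jk^{(j)}/k$ is a polynomial with positive leading coefficient, in $1/(1-x)$ or in $x$ respectively.

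Let $A>r_0$ be large. Put $\chi(z)=k(r-A)$ and $h=(1-\chi)g$, with $h=0$ for $r\le A$. By Lemma 3(ii), $h$ is nonnegative and not identically zero, and its derivatives up to order $N$ are $O(\gamma)$. Define $\rho$ by (4.8). Then $\rho$ is smooth and bounded, it equals $1$ for $r\le A$, and $\rho*\gamma$ has the stated properties. For $r\ge A$,

$$\rho\gamma=\big(\gamma-P(-\partial)g\big)+P(-\partial)(\chi g). \tag{4.14}$$

To estimate the last term, set

$$b_j=(-r)^{-j}k^{(j)}(r-A),\qquad B=\sum_{j=0}^N|b_j|.$$

For $|\alpha|\le N$, the chain rule gives $(-\partial)^\alpha\chi=r^{|\alpha|}\big(\omega^\alpha b_{|\alpha|}+O(B/r^2)\big)$. By Lemma 3(ii) and the Leibniz rule,

$$(-\partial)^\alpha(\chi g)=\gamma\,r^{|\alpha|-N}\left(\frac{\omega^\alpha}{P_N(\omega)}\sum_{j=0}^{|\alpha|}\binom{|\alpha|}{j}b_j+o(1)B\right).$$

Here $o(1)$ tends to zero as $A\to\infty$, uniformly on $r\ge A$. Summing against the coefficients of $P$ yields

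$$P(-\partial)(\chi g)=\gamma\left(\sum_{j=0}^N\binom Njb_j+o(1)B\right).$$

If $r-A\ge x_0$, all the $b_j$ are nonnegative. If $0\le r-A\le x_0$, then $b_0$ is bounded below by a positive constant and the other $b_j$ are $O(1/A)$. So, for large $A$,

$$\tfrac12B\gamma\le P(-\partial)(\chi g)\le2^{N+1}B\gamma\qquad\text{on }r\ge A.$$

If $L=\infty$, the first term of (4.14) is zero. Hence $\rho\ge0$, and $\rho=0$ for $r\ge A+1$.

If $L<\infty$, then $B\ge k(r-A)\ge c'e^{-(\lambda-1)r^2/2}$, with $c'>0$ independent of $A$. As $\lambda<L$, Lemma 3(i) shows that the first term of (4.14) has modulus at most $B\gamma/4$ once $A$ is large. Thus $B/4\le\rho\le2^{N+2}B$ on $r\ge A$. With $A$ now fixed, $B\le\exp(-(\lambda-1)r^2/2+O(r))$. ∎

### 4.3. Choice of the Polynomial

**Lemma 5** *(i) Every cyclidic polynomial is $\infty$-admissible.*

*(ii) If $S$ is nonempty, $1<L<\infty$ and $L\operatorname{ecc}(S)^2<1$, then $\mathcal I(S)$ contains an $L$-admissible polynomial.*

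**Proof:** (i) By (4.9), $|\zeta\cdot\zeta|\ge\ell r^2$ and $|\zeta|\le\sqrt2\,\ell r$. Hence $a_j(\zeta)/(\zeta\cdot\zeta)^j=O(r^{-j})$, uniformly in $u$. For large $r$, it follows that $|p(\zeta)|\ge|\zeta\cdot\zeta|^n/2\ge r^{2n}/2$.

(ii) The hypothesis says that $\delta<1/(2L-1)$. So $C(S)$ is disjoint from the compact set

$$K=\{\xi\in\mathbb C^m:\ \xi\cdot\xi=1,\ |\xi|^2\le2L-1\}.$$

We will find a single leading form with no zero on $K$. Let $\mathcal J$ be the real ideal generated by the leading forms of $\mathcal I(S)$. Let $\mathcal A$ be the uniform closure of the complex polynomials on $K$.

The closure of $\mathcal J+i\mathcal J$ is an ideal of the Banach algebra $\mathcal A$. If it were proper, some character of $\mathcal A$ would annihilate it. On polynomials, a character is evaluation at a point $\xi$ satisfying $|f(\xi)|\le\max_K|f|$ for all $f$. Taking $f(\zeta)=\zeta\cdot\zeta-1$, and then $f$ linear, shows that $\xi\in K$. This would put $\xi$ in $K\cap C(S)$, which is empty. Therefore some $f\in\mathcal J+i\mathcal J$ satisfies $|f-1|<1$ on $K$.

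The set $K$ is invariant under conjugation and under $\xi\mapsto-\xi$. Averaging over these symmetries, we may take $f$ to be even and in $\mathcal J$. Its homogeneous parts also lie in $\mathcal J$. Multiplying them by suitable powers of $\zeta\cdot\zeta$ makes $f$ homogeneous without changing its values on $K$. A nonzero homogeneous element of $\mathcal J$ is the leading form of some $p\in\mathcal I(S)$. Its degree $d$ is positive because $S$ is nonempty.

By (4.9), each point $\ell(u)\omega+iu$ with $|\omega|=1$ and $u\in U_L$ is a nonzero complex multiple of a point of $K$. These points form a compact set, so $|f|$ is bounded below on it by a positive constant. As $p(\zeta)=r^df(\ell\omega+iu)+O(r^{d-1})$, (4.11) follows. ∎

**Proof of Theorems 1(b) and 2(b):** If $\operatorname{ecc}(S)=1$ in Theorem 2, take the source with density $f_q$. It has $\tau\le1$ and $c_q\equiv1$, so Lemma 1 applies.

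In the remaining cases we choose $p\in\mathcal I(S)$ by Lemma 5. For Theorem 1, take $p$ cyclidic and $L=\infty$. For Theorem 2, we may assume $\operatorname{ecc}(S)^2<s<1$. Take $\lambda=1/s$, a finite $L>\lambda$ with $L\operatorname{ecc}(S)^2<1$, and an $L$-admissible $p$.

Let $\rho$ be given by Lemma 4, and put $\mu(dz)=\rho(z)f_q(z)\,dz$. The total mass is $\int(\rho*\gamma)\,dq=1$. The density is smooth, bounded and positive on a ball, and $c_q=\rho*\gamma\le1$. By Lemma 1, $q$ is the unique optimal law. If $L=\infty$, the density has compact support. If $L<\infty$, compactness of $S$ bounds the density by $\exp(-\lambda r^2/2+O(r))$, so $\tau(\mu)\le s$.

Finally, let $D$ be the distortion of the optimal pair. Then

$$R(D)-R_L(D)=\int\mathrm{KL}\big(\mu_y\,\big\|\,N(y,\tfrac DmI)\big)\,q(dy),$$

where $\mu_y$ is the law of $Z$ given $\hat Z=y$. It has density $\rho(z)\gamma(z-y)$. This density agrees with $\gamma(z-y)$ on a ball but not everywhere, so it is not Gaussian. The integrand is therefore positive, and $R(D)>R_L(D)$. ∎

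## 5. Consequences for Mixture Estimation

Banerjee et al. (2004) proposed using their equivalence to transfer results from rate distortion to mixture estimation. Here the transfer identifies the semialgebraic shapes that maximum likelihood can recover from bounded data.

Fix $0<\beta<\infty$, and consider Gaussian location mixtures with covariance $I/(2\beta)$. Given $n$ independent samples from $\mu$, let $\hat q_n$ be any maximum likelihood mixing law, with no restriction on the number of components.

**Corollary 2** *Let $q$ have compact semialgebraic support $S$. There is a bounded sampling law $\mu$ for which $\hat q_n\to q$ weakly, almost surely, if and only if $S$ is cyclidic.*

**Proof:** We follow the compactness argument of Polyanskiy and Sellke (2025, Section 4). Let $\mu$ be supported in a closed ball. Projecting any outside mass of a mixing law onto the ball strictly increases the likelihood, so we need only consider mixing laws on that ball. For laws on the ball, the log-likelihood is jointly weakly continuous in the mixing law and the data law. The empirical laws converge almost surely to $\mu$. Hence, by Lemma 1, every limit point of $\hat q_n$ is a $\beta$-optimal law of $\mu$. Theorem 1(a) now gives necessity, and the uniqueness in Theorem 1(b) gives sufficiency. ∎

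The weight $\rho$ depends on $S$ but not on $q$. Suppose that $S$ is compact and cyclidic, and that data from a Gaussian mixture with means in $S$ are retained with probability $\rho(z)/\sup\rho$. The retained data are bounded. Yet maximum likelihood, with no correction for the selection, remains consistent for every mixing law on $S$. For a non-circular ellipse, no selection rule with bounded support has this property.

## 6. Related Work

Finiteness of the optimal support for bounded scalar sources and squared error is due to Fix (1978), and Rose (1994) related discreteness to the Shannon lower bound. Watanabe (2020) studied the Itakura-Saito distortion. Zou et al. (2026) proved finiteness for compactly supported scalar sources and analytic Bregman generators. The vector statement of Banerjee et al. (2004) is the starting point of the present paper.

In higher dimensions, the closest results that we know of are the spherical examples of Dytso and Cardone (2024) and Polyanskiy and Sellke (2025), which rely on rotation invariance. Soloff et al. (2021) showed that multivariate maximum likelihood mixing laws need not be unique, and Han et al. (2026) bounded their number of atoms for random data. For vector Gaussian channels, Eisen et al. (2023) used analyticity to confine optimal inputs to submanifolds of lower dimension. Such an argument does not distinguish an ellipse from a lemniscate. We are not aware of an earlier characterization of the supports that occur, or of an earlier relation between their shape and the tails of the source.

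Several of our tools are classical. Building a source from a chosen output law and backward channel is standard in rate distortion theory (Berger, 1971). The link between the support of a measure and the growth of its transform along a complex variety underlies the fundamental principle of Ehrenpreis (1970). The integral in Lemma 3 is a Fourier-Laplace inversion along a contour through the saddle point. The additional difficulty here is that both $\rho$ and $1-\rho*\gamma$ must be nonnegative, which Lemma 4 achieves without loss in the tail exponent.

## 7. Discussion

Theorem 1 shows how far the finite alphabet principle extends to bounded vector sources under squared error. Among compact semialgebraic sets, boundedness imposes the cyclidic condition and nothing else, and requiring a smooth density imposes nothing further. Theorem 2 gives the corresponding limit for unbounded sources. Both theorems carry over to a Mahalanobis distance with positive definite matrix $M$, on replacing $S$ by $M^{1/2}S$ and $Z$ by $M^{1/2}Z$.

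Some questions remain open. Our lower bounds use semialgebraicity, and we have not classified the transcendental curves that can occur. We have not determined in general when the infimum in Theorem 2 is attained. Finally, the contour of Section 4 is specific to the Gaussian family, so a classification for non-quadratic Bregman divergences will need a different construction.
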